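# The Optimal Dimension-Free Rate of Averaging Algorithms for the Karcher Mean in Thompson's Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's majorization-minimization (MM) algorithm for the Karcher mean reads the data only through averages of matrix-valued functions. We determine how fast such algorithms can converge in Thompson's metric, uniformly in the size and number of the matrices, when they are either basis-free or of finite precision. For data within distance $R$ of their mean, the optimal factor per pass is exactly $(R\coth R-1)/(R\coth R+1)$. In this sense square-root acceleration is impossible, and the local rate of MM is within a factor of two of optimal. The hard instances have dimension at least exponential in the number of passes.

## 1 Introduction

The geometric mean of positive numbers is computed by a single average of logarithms. Its analogue for positive definite matrices $A_1,\dots,A_n\in\mathbb R^{p\times p}$ is the Karcher mean

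$$\hat X=\arg\min_X F(X),\qquad F(X)=\frac1n\sum_{i=1}^n\|\log(X^{-1/2}A_iX^{-1/2})\|_F^2,\tag{1}$$

which is computed by repeated averaging. We ask how many passes over the data are needed to reach the relative accuracy $e^{-\varepsilon}\hat X\preceq X\preceq e^{\varepsilon}\hat X$. Suppose that $e^{-R}\hat X\preceq A_i\preceq e^R\hat X$ for all $i$, and put

$$\kappa=R\coth R,\qquad \gamma=\frac{\kappa-1}{\kappa+1},\qquad \rho=1-\frac1{\sqrt{1+R^2}}.$$

Many algorithms for (1) are available. Gradient and Richardson iterations are analyzed in [1, 4], and [16] surveys conjugate gradient, quasi-Newton and trust region methods. Zhang [25] proposed an MM algorithm and proved that it converges linearly. Dimension-free estimates are known for power mean iterations [19] and for the Richardson iteration [10]. The Hessian of $F$ at $\hat X$ has condition number at most $\kappa$ (see [4, 24]). Thus $\gamma$ is the familiar local rate of gradient descent, and one expects momentum to improve it to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

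Lower bounds for geodesically convex optimization are due to Hamilton and Moitra [13] and Criscitiello and Boumal [7, 8]. They have recently been extended to higher-order oracles [14] and made tight for Lipschitz functions [6, 23]. These works use specially designed objectives, so they give no bound for (1). Their oracles also return only values and derivatives, whereas MM uses other averages of the data.

The contribution of this paper is a lower bound for (1) itself, with the exact rate. It covers algorithms that average arbitrary matrix-valued functions and have unlimited memory, provided that they are basis-free or of finite precision (Section 2.2). Uniformly in $p$ and $n$, their best factor per pass is $\gamma$. It is attained by changing one scalar function in Zhang's update. The dimension-free local factor of MM itself is $\rho$, and $\rho^2\le\gamma<\rho$.

The construction borrows the chain structure of Nesterov's lower bound [20]. The closest analogue is the sup-norm lower bound for value iteration by Goyal and Grand-Clément [12], who also show that reversible chains can be accelerated. A Hessian is self-adjoint, so our chain must be reversible, and we make it drift by using blocks of geometrically varying size. Hiding a chain by a random rotation is a standard device [22]. The main new step is to show that an average of an arbitrary function uncovers only one more block.

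Section 2 gives the background and the two models. Section 3 states and proves the results, and Section 4 compares the rates.

## 2 Background

### 2.1 The Karcher mean and Thompson's metric

Let $\|\cdot\|$ be the operator norm. Thompson's metric is $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$. It is invariant under congruence, and $d(X,Y)\le\varepsilon$ means $e^{-\varepsilon}Y\preceq X\preceq e^\varepsilon Y$.

Write $L_i=\log(X^{-1/2}A_iX^{-1/2})$. The Karcher mean is the unique solution of $\sum_iL_i=0$, and it commutes with congruences [3, Chapter 6]. It is monotone in each $A_i$ for the order $\preceq$ [18]. Consequently it is *nonexpansive*: if every $A_i$ moves by at most $\varepsilon$ in $d$, so does $\hat X$.

Let $\mathcal D(R,r)$ be the class of data sets, with any $n$ and $p$, such that $d(A_i,\hat X)\le R$ for all $i$ and $d(I,\hat X)\le r$. Here $I$ plays the role of the initial guess.

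### 2.2 Averaging algorithms

Let $\#$ denote the geometric mean of two matrices. For a scalar function $w$, define

$$T_w(X)=X^{1/2}\big[(M-L)^{-1}\#(M+L)\big]X^{1/2},\qquad L=\frac1n\sum_iL_i,\quad M=\frac1n\sum_iw(L_i).\tag{2}$$

The MM algorithm is $X_{k+1}=T_w(X_k)$ with $w(s)=\sqrt{1+s^2}$. Indeed, the coefficients $f_1,f_2$ in [25, (7)] are $nX^{-1/2}(M-L)X^{-1/2}$ and $nX^{1/2}(M+L)X^{1/2}$.

More generally, an *averaging algorithm* knows $R,r,n,p$ and works in passes. In each pass it selects $\mathbb R^{p\times p}$-valued functions $\varphi$, depending on all earlier answers, and receives the averages $\frac1n\sum_i\varphi(A_i)$. After $k$ passes it outputs a positive definite matrix $X_k$.

Some restriction is necessary, because one exact real number can encode the whole data set. Either of the following suffices.

- **Basis-free algorithms** are deterministic and receive any number of exact averages per pass. If $Y$ is the list of earlier answers, each function satisfies $\varphi(QAQ^T;QYQ^T)=Q\varphi(A;Y)Q^T$ for all orthogonal $Q$. The output is an equivariant function of $Y$ in the same sense. No continuity is assumed.
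- **Finite-precision algorithms** may be randomized and may use any measurable functions with $\|\varphi\|\le1$. They receive at most $m$ averages per pass, each with an adversarial error of operator norm at most $\eta$. The parameters $m$ and $\eta>0$ may depend arbitrarily on $k,R,r$. They may also depend on $p$, provided that $m\eta^{-2}=O(p^\beta)$ for some $\beta<1$. They do not depend on $n$.

The second model is a matrix version of statistical queries [17, 9]. The first contains MM, gradient and conjugate gradient methods with line search, momentum methods and BFGS, all started at $I$. It also contains trust region methods if each Hessian-vector product counts as a pass. Neither model covers methods that sample individual matrices or form the entire Hessian in one pass.

## 3 Main results

For an integer $b\ge1$, let $\lambda_b$ be the smaller root of

$$\gamma\lambda^2-(b+1)\lambda+\gamma b=0.\tag{3}$$

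Then $0<\lambda_b<\gamma$ and $\lambda_1=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The weighted AM-GM inequality applied to $1/\gamma=(b/\lambda_b+\lambda_b)/(b+1)$ gives

$$\lambda_b\ge\gamma^{(b+1)/(b-1)}\qquad(b\ge2).\tag{4}$$

**Theorem 3.1.** *For all $R,r>0$ there is $c=c(R,r)>0$ such that the following hold for all integers $k,b\ge1$.*

*(a) There is a data set in $\mathcal D(R,r)$, with $p\le2\sum_{j=0}^{k+1}b^j$, on which every $k$-pass basis-free algorithm has $d(X_k,\hat X)\ge c\lambda_b^k/k$.*

*(b) For every $k$-pass finite-precision algorithm, there are a data set in $\mathcal D(R,r)$ and admissible errors for which $d(X_k,\hat X)\ge c\lambda_b^k/k$ with probability at least $1/3$.*

*In particular, $b=k+1$ gives the lower bound $c\gamma^{k+2}/k$ in both models.*

For the matching upper bound, put

$$\psi(u)=\frac u2\coth\frac u2-1,\qquad w_*(s)=1+\psi(R-s)+\psi(R+s)-\tfrac12\psi(2R).$$

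**Theorem 3.2.** *Suppose that $d(A_i,\hat X)\le R$ for all $i$.*

*(a) There is $r_0=r_0(R)>0$ such that the iterates of $T_{w_*}$ satisfy $d(X_k,\hat X)\le2\gamma^kd(X_0,\hat X)$ whenever $d(X_0,\hat X)\le r_0$. For all $r$ and $k$, each model contains a $k$-pass algorithm with error at most $C(R,r)\gamma^k$ on $\mathcal D(R,r)$.*

*(b) For every $\rho'\in(\rho,1)$ there are $r_0,C>0$, depending only on $R$ and $\rho'$, such that the MM iterates satisfy $d(X_k,\hat X)\le C\rho'^{\,k}d(X_0,\hat X)$ whenever $d(X_0,\hat X)\le r_0$. This fails for $\rho'<\rho$.*

We now describe the hard instance. Fix an integer $q\ge1$. Let $a_j=qb^{k+1-j}$ for $0\le j\le k+1$, and let $a_{k+2}=0$. Split $\mathbb R^p$ into coordinate subspaces

$$\mathbb R^p=V_0\oplus\dots\oplus V_{k+1},\qquad V_j=V_j^-\oplus V_j^+,\qquad \dim V_j^-=a_j,\quad\dim V_j^+=a_{j+1}.$$

Let $S$ be the symmetric involution of $(V_0^-)^\perp$ that exchanges the coordinate bases of $V_{j-1}^+$ and $V_j^-$ for $1\le j\le k+1$. For small $\delta>0$, set

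$$B=e^\delta I_{V_0^-}\oplus\exp\big((R-2\delta)S\big).$$

Let $G=\prod_jO(V_j)$, and let $\Gamma$ be the group of signed permutation matrices in $G$. The data set is

$$(gBg^T)_{g\in\Gamma}.\tag{5}$$

Averaging the $\Gamma$-conjugates of any matrix produces a matrix that is scalar on each $V_j$. The scalars are the normalized traces of the original diagonal blocks.

For $0\le t\le k$, put

$$W_t=V_t\oplus\dots\oplus V_{k+1},\qquad U_t=V_t^+\oplus W_{t+1},\qquad G_t=\prod_{j<t}O(V_j)\times O(W_t).$$

Thus $O(p)=G_0\supset G_1\supset\dots\supset G_k\supset G$. The space $U_t$ is $S$-invariant. Let $K_t\subset O(U_t)$ be the product of the orthogonal groups of the two eigenspaces of $S$ in $U_t$, acting trivially on $U_t^\perp$. Then $K_t\subset G_t$, and $K_t$ commutes with $B$.

**Lemma 3.3.** *There are $c_1,c>0$, depending only on $R$ and $r$, such that the following holds for $\delta=c_1/k$. The mean $\hat X$ of (5) is a scalar $e^{x_j}$ on each $V_j$, and*

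$$d(I,\hat X)\le r/2,\qquad d(B,\hat X)\le R-\delta,\qquad x_k-x_{k+1}\ge3c\lambda_b^k/k.$$

**Lemma 3.4.** *Let $t<k$. If $\varphi(gAg^T)=g\varphi(A)g^T$ for all $g\in G_t$, then the average of $\varphi$ over (5) commutes with $G_{t+1}$.*

For functions without symmetry we first smooth the data. Regard $Z_{ij}=e_ie_j^T-e_je_i^T$ as left-invariant vector fields on $O(p)$. Let $h$ be Brownian motion with generator $\Delta=\sum_{i<j}Z_{ij}^2$, started at $I$ and stopped at time $\tau=1/(p\log^2p)$. For a compact subgroup $H$, write $\Pi_Hf(Q)=\int_Hf(Qg)\,dg$.

**Lemma 3.5.** *Fix $k,b$, let $q$ be large, and let $t<k$. Suppose that $\|\varphi\|\le1$, and put $f(Q)=\mathbb E_h\,\varphi(QhBh^TQ^T)$. If $Q$ is uniform on any coset $Q_0G_t$, then*

$$\mathbb E\,\big\|\Pi_Gf(Q)-\Pi_G\Pi_{O(U_t)}f(Q)\big\|_F^2\le C(k,b)\frac{\log^{16}p}{p}.$$

The upper bounds use the expansion $\psi(u)=\sum_{j\ge1}2u^2/(u^2+4\pi^2j^2)$. Cauchy kernels are positive definite, so $\psi$ is conditionally negative definite. By Schoenberg's theorem [21], there is a curve $v$ in a real Hilbert space such that

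$$|v(s)-v(t)|^2=2\psi(s-t).\tag{6}$$

We are free to translate $v$.

**Lemma 3.6.** *Let $w$ be real analytic, with $1+|v|^2\le w\le\bar w$ on $[-R,R]$ for some $v$ satisfying (6). Suppose that $\hat X=I$ and $d(A_i,I)\le R$ for all $i$. Then, for small symmetric $E$,*

$$\log T_w(e^E)=JE+O(\|E\|^2),$$

*where $J$ is linear and $\|J^kE\|\le C_\theta\theta^k\|E\|$ for every $\theta\in(1-1/\bar w,1)$. If $w=1+|v|^2$, then $\|JE\|\le(1-1/\bar w)\|E\|$. The neighborhood and the constants do not depend on $n$, $p$ or the data.*

The outline of the lower bound is as follows. By Lemma 3.4 or 3.5, after $t$ passes an algorithm cannot distinguish between directions in $W_t$. After $k$ passes it therefore cannot separate $V_k$ from $V_{k+1}$, on which the mean takes different values by Lemma 3.3. The lemmas are proved in Sections 3.1–3.4 and the theorems in Sections 3.5 and 3.6.

### 3.1 Proof of Lemma 3.3

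Take $c_1\le\min(r/2,R/4)$. By uniqueness, $\hat X$ commutes with $\Gamma$, so it is scalar on each $V_j$. If the block $e^\delta I$ of $B$ were replaced by $I$, the logarithms of the data would average to zero and the mean would be $I$. Monotonicity therefore gives $0\le x_j\le\delta$.

Put $y_j=(x_{j-1}+x_j)/2$ and $u_j=(x_{j-1}-x_j)/2$. On $V_{j-1}^+\oplus V_j^-$, the matrix $\hat X^{-1}B$ consists of $a_j$ identical $2\times2$ blocks. Their trace and determinant show that the eigenvalues are $e^{-y_j\pm R_j}$, where $R_j>0$ and

$$\cosh R_j=\cosh(R-2\delta)\cosh u_j.$$

Since $y_j+R_j\le y_j+|u_j|+R-2\delta\le R-\delta$, both distance bounds follow.

On matrices that are scalar on each $V_j$, the objective is

$$F=a_0(x_0-\delta)^2+2\sum_{j=1}^{k+1}a_j(y_j^2+R_j^2).$$

We have $R_j\,dR_j/du_j=R_j\coth R_j\tanh u_j=\kappa_ju_j$, where $\kappa_j=\kappa+O(\delta)$ with a constant depending only on $R$. For small $c_1$, all $\kappa_j$ exceed $1$. The stationarity equations are

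$$2a_0(\delta-x_0)=a_1\big[(\kappa_1+1)x_0-(\kappa_1-1)x_1\big]$$

and, for $1\le j\le k+1$,

$$a_j\big[(\kappa_j+1)x_j-(\kappa_j-1)x_{j-1}\big]+a_{j+1}\big[(\kappa_{j+1}+1)x_j-(\kappa_{j+1}-1)x_{j+1}\big]=0,$$

where the second term is absent for $j=k+1$. The first and last equations give

$$x_0\ge\frac{2\delta}{\kappa_1+3},\qquad x_k-x_{k+1}=\frac{2x_k}{\kappa_{k+1}+1}.\tag{7}$$

Let $\gamma'=(\min_j\kappa_j-1)/(\max_j\kappa_j+1)=\gamma+O(\delta)$. As all $x_j$ are nonnegative,

$$x_{k+1}\ge\gamma'x_k,\qquad (b+1)x_j\ge\gamma'(bx_{j-1}+x_{j+1})\quad(1\le j\le k).$$

Let $\lambda'<\gamma'$ be the smaller root of (3) with $\gamma'$ in place of $\gamma$. If $x_{j+1}\ge\lambda'x_j$, then

$$x_j\ge\frac{\gamma'b}{b+1-\gamma'\lambda'}\,x_{j-1}=\lambda'x_{j-1}.$$

Backward induction gives $x_k\ge\lambda'^{\,k}x_0$. Finally,

$$\lambda_b=\frac{2b}{b+1}\cdot\frac{\gamma}{1+\sqrt{1-4b\gamma^2/(b+1)^2}}.$$

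The logarithm of this expression is locally Lipschitz in $\gamma\in(0,1)$, uniformly in $b$. Hence $\lambda'^{\,k}\ge e^{-O(k\delta)}\lambda_b^k$. Since $k\delta=c_1$, the claim follows from (7). ∎

### 3.2 Proof of Lemma 3.4

The group $K_t\subset G_t$ fixes $B$, so $\varphi(B)$ commutes with $K_t$. It therefore preserves the two eigenspaces of $S$ in $U_t$ and is scalar on each. That is, $\varphi(B)=\alpha I+\alpha'S$ on $U_t$.

For $j\ge t+1$, the space $V_j$ lies in $U_t$ and the corresponding diagonal block of $S$ is zero. The $\Gamma$-average of $\varphi(B)$ thus equals $\alpha I$ on all of $W_{t+1}$. It is scalar on each remaining $V_j$, so it commutes with $G_{t+1}$. ∎

### 3.3 Proof of Lemma 3.5

Constants in this proof depend only on $k$ and $b$. Write $U=U_t$, $K=K_t$, $D=\dim U$, and

$$H=O(V_t^+)\times O(V_{t+1})\times\dots\times O(V_{k+1})\subset G\cap O(U).$$

All these spaces have dimension comparable to $p$.

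We have $\Pi_G=\Pi_G\Pi_H$, and $\Pi_G$ is a contraction on $L^2(Q_0G_t)$. Moreover, $Q_0G_t$ is a union of cosets of $O(U)$. It therefore suffices to bound the squared $L^2$ norm of $(\Pi_H-\Pi_{O(U)})f$ on each such coset, which we identify with $O(U)$. The squared norm of $f$ itself is at most $p$.

The law of $h$ is invariant under conjugation, so $f$ is right $K$-invariant. We use the classical decomposition of $L^2$ on the Grassmannian $O(U)/K$ [15, 2]. Its irreducible components are indexed by partitions $\mu$ with at most $D/2$ parts. The component $\mu$ has highest weight $2\mu$ and occurs in $U^{\otimes2|\mu|}$. On it, the part $\Delta_U$ of $\Delta$ that belongs to $O(U)$ acts as $-\omega_\mu$, where

$$\omega_\mu=\sum_i2\mu_i(2\mu_i+D-2i)\ge\sum_i2\mu_i(D+2-2i)\ge|\mu|D.$$

The last step is Chebyshev's sum inequality. Put $l_0=\lceil\log^4p\rceil$.

*High degrees.* The Casimir operator $\Delta$ commutes with $\Delta_U$. The difference $\Delta-\Delta_U$ is a sum of squares of vector fields, so it generates a Markov semigroup. Hence $f=e^{\tau\Delta_U}f_1$ with $\|f_1\|\le1$ pointwise. The components of $f$ with $|\mu|>l_0$ thus have total squared norm at most $pe^{-2\tau l_0D}$, which is at most $1/p$ for large $q$.

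*Low degrees.* We claim that on $U^{\otimes2l}$, for $l\le l_0$, the orthogonal projections onto invariant tensors satisfy

$$\|\Pi_H\Pi_K-\Pi_{O(U)}\|\le Cl^2/p.\tag{8}$$

Given (8), the Peter–Weyl theorem shows that the components with $|\mu|\le l_0$ contribute at most $p(Cl_0^2/p)^2$. This proves the lemma.

To prove (8), we use the near-orthogonality of pairings familiar from Weingarten calculus [5]. For $\Lambda\in\{H,K,O(U)\}$, let $\mathcal A_\Lambda\subset U\otimes U$ be the space of matrices commuting with $\Lambda$. It has an orthonormal basis consisting of boundedly many normalized projections, each of operator norm at most $Cp^{-1/2}$.

For a pairing $\pi$ of the $2l$ tensor factors, let $\iota_{\Lambda,\pi}$ be the isometry that places $\mathcal A_\Lambda^{\otimes l}$ along the pairs of $\pi$. Let

$$\iota_\Lambda:\bigoplus_\pi\mathcal A_\Lambda^{\otimes l}\to U^{\otimes2l}$$

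be the sum of these maps. By the first fundamental theorem for orthogonal groups [11], its range is the space of $\Lambda$-invariant tensors.

The union of two pairings $\pi,\pi'$ consists of some number $\nu(\pi,\pi')$ of cycles. The matrix $\iota_{\Lambda,\pi}^*\iota_{\Lambda',\pi'}$ is a Kronecker product over these cycles. A cycle with $j$ pairs from each pairing gives a factor with at most $C^j$ rows and columns. Its entries are traces of products of $2j$ basis matrices, so they are bounded by $p(C/p)^j$. The factor therefore has norm at most $(C'/p)^{j-1}$ if $j\ge2$. If $j=1$, its norm is at most $1$ by orthonormality.

With $z=C'/p$, the standard count of pairings gives

$$\sum_{\pi'\ne\pi}z^{\,l-\nu(\pi,\pi')}=\prod_{i=0}^{l-1}(1+2iz)-1=O(l^2/p).$$

By Schur's test, the blocks of $\iota_\Lambda^*\iota_{\Lambda'}$ with $\pi\neq\pi'$ form an operator of norm $O(l^2/p)$. In particular, $\iota_\Lambda^*\iota_\Lambda=I+O(l^2/p)$, and hence $\Pi_\Lambda=\iota_\Lambda\iota_\Lambda^*+O(l^2/p)$.

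Now $\mathcal A_K=\operatorname{span}(I,S)$, where $I\in\mathcal A_H$ and $S\perp\mathcal A_H$. So the product of the projections onto $\mathcal A_H$ and $\mathcal A_K$ is the projection onto $\mathcal A_{O(U)}=\mathbb RI$. Up to errors $O(l^2/p)$,

$$\Pi_H\Pi_K\approx\sum_\pi\iota_{H,\pi}\iota_{H,\pi}^*\iota_{K,\pi}\iota_{K,\pi}^*=\sum_\pi\iota_{O(U),\pi}\iota_{O(U),\pi}^*\approx\Pi_{O(U)}.$$

This is (8). ∎

### 3.4 Proof of Lemma 3.6

The map $E\mapsto\log T_w(e^E)$ is composed of products, averages and analytic matrix functions. At $E=0$, these functions act on symmetric matrices whose spectra lie in fixed compact subsets of their domains. By Cauchy's integral formula, the map extends holomorphically to a complex operator-norm ball, with radius and bound depending only on $R$ and $w$. Cauchy's estimate gives the uniform remainder.

Write $\mathcal L_P(Z)=(PZ+ZP)/2$. The matrix $Y=(M-L)^{-1}\#(M+L)$ solves $Y(M-L)Y=M+L$, so $Y=I+\mathcal L_M^{-1}L$ to first order. From now on, $M$ denotes its value at $E=0$.

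The divided-difference formula for the derivative of the logarithm gives $L=-\mathcal HE$ to first order, where $\mathcal H=\frac1n\sum_i\mathcal H_i$. In an eigenbasis of $\log A_i$, the map $\mathcal H_i$ multiplies the entry belonging to eigenvalues $s,t$ by

$$\frac{e^s+e^t}{2}\,\frac{s-t}{e^s-e^t}=1+\psi(s-t)=1+\frac{|v(s)|^2+|v(t)|^2}{2}-\langle v(s),v(t)\rangle.$$

The kernel $\langle v(s),v(t)\rangle$ is positive semidefinite. The average of the corresponding multipliers therefore has the form $\Psi(E)=\sum_jN_jEN_j$ with real symmetric $N_j$. We obtain

$$J=\mathrm{id}-\mathcal L_M^{-1}\mathcal H,\qquad\mathcal H=\mathcal L_{I+\Psi(I)}-\Psi,\qquad I+\Psi(I)\preceq M\preceq\bar wI.$$

Whenever $\operatorname{Re}P=(P+P^*)/2\succ0$, we have

$$\mathcal L_P^{-1}Z=\int_0^\infty e^{-tP/2}Ze^{-tP/2}\,dt.\tag{9}$$

If $w=1+|v|^2$, then $J=\mathcal L_M^{-1}\Psi$. This map preserves order by (9), and $J(I)=I-M^{-1}\preceq(1-1/\bar w)I$. Hence $\|JE\|\le(1-1/\bar w)\|E\|$.

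In general, let $|z|\ge\theta$ and $\omega=z/|z|$. On complex matrices,

$$z-J=\omega\,\mathcal L_M^{-1}(\mathcal L_P-\bar\omega\Psi),\qquad P=|z|M-\bar\omega\big(M-I-\Psi(I)\big).$$

With $\epsilon=1-(1-\theta)\bar w>0$, we have $\operatorname{Re}P\succeq\Psi(I)+\epsilon I$. Hence $\|\mathcal L_P^{-1}\|\le1/\epsilon$ and $\Psi(I)\preceq\frac{\bar w}{\bar w+\epsilon}\operatorname{Re}P$.

For unit vectors $x,y$, put $x_t=e^{-tP^*/2}x$ and $y_t=e^{-tP/2}y$. Differentiating $|y_t|^2$ shows that $\int_0^\infty y_t^*(\operatorname{Re}P)y_t\,dt=1$, and likewise for $x_t$. By (9) and the Cauchy–Schwarz inequality,

$$|x^*\mathcal L_P^{-1}(\Psi(E))y|\le\|E\|\int_0^\infty\big(x_t^*\Psi(I)x_t\big)^{1/2}\big(y_t^*\Psi(I)y_t\big)^{1/2}dt\le\frac{\bar w}{\bar w+\epsilon}\|E\|.$$

A Neumann series now bounds $(z-J)^{-1}$ on $|z|\ge\theta$ in terms of $\bar w$ and $\epsilon$ alone. Integrating $z^k(z-J)^{-1}$ over $|z|=\theta$ gives the bound on $J^k$. ∎

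### 3.5 Proof of Theorem 3.1

(a) Use (5) with $q=1$. By Lemma 3.3, this data set lies in $\mathcal D(R,r)$. If the answers of the first $t$ passes commute with $G_t$, then the functions of the next pass satisfy the hypothesis of Lemma 3.4. By induction, all answers commute with $G_k$, and so does $X_k$. Thus $X_k$ is scalar on $V_k\oplus V_{k+1}$, which forces $d(X_k,\hat X)\ge(x_k-x_{k+1})/2$.

(b) Let $q\to\infty$, and keep the notation $\hat X$ for the mean of (5). Draw independently a Haar matrix $Q\in O(p)$, Haar matrices $g_l\in G$, and copies $h_l$ of $h$, for $1\le l\le p^2$. Use the data

$$O_{l,g}BO_{l,g}^T,\qquad O_{l,g}=Qh_lg_lg,\qquad 1\le l\le p^2,\quad g\in\Gamma.\tag{10}$$

*The mean of (10).* If every $h_l$ were $I$, the mean would be $Q\hat XQ^T$. By Itô's formula, $h-I$ is the sum of a drift of norm at most $p\tau$ and a martingale $\Xi$. For unit vectors $x,y$, the quadratic variation of $x^T\Xi y$ is at most $2\tau$. Hence

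$$\Pr\big(|x^T\Xi y|>5\sqrt{p\tau}\big)\le2e^{-25p/4}.$$

A union bound over two $1/4$-nets of size $9^p$ gives $\|h-I\|\le11/\log p$ with probability at least $1-2e^{-p}$. By nonexpansiveness and Lemma 3.3, with probability $1-o(1)$ the data (10) lie in $\mathcal D(R,r)$ and their mean is within $o(1)$ of $Q\hat XQ^T$.

*An ideal run.* Run the algorithm, answering each function of pass $t+1$ by $\Pi_G\Pi_{O(U_t)}f(Q)$.

This expression is right $G$-invariant in $Q$. It is also right $O(W_{t+1})$-invariant. Indeed, $O(W_{t+1})$ commutes with the factors $O(V_j)$ for $j\le t$, while it and the other factors of $G$ are absorbed by the average over $O(U_t)$. So the expression depends on $Q$ only through $QG_{t+1}$.

By induction, the functions of pass $t+1$ are determined by $QG_t$ and the random seed. Conditionally on these, $Q$ is uniform on its coset, and Lemma 3.5 applies.

Given $Q$ and the seed, the true average of such a function over (10) is an average of $p^2$ independent terms, one for each $l$. Each term has Frobenius norm at most $\sqrt p$. Its expectation is $\Pi_Gf(Q)$, because the law of $h$ is invariant under conjugation. The mean squared sampling error is therefore at most $1/p$. By Markov's inequality, the probability that some ideal answer is more than $\eta$ from the true average is

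$$O\big(km\eta^{-2}p^{-1}\log^{16}p\big)=o(1).$$

*The error.* The output $X_k$ of the ideal run is determined by $QG_k$ and the seed. Fix unit vectors $e\in V_k$ and $e'\in V_{k+1}$. An element of $G_k$ exchanges them, so with probability at least $1/2$,

$$(Qe)^TX_k(Qe)\le(Qe')^TX_k(Qe').$$

In that event, $d(X_k,Q\hat XQ^T)\ge(x_k-x_{k+1})/2$.

For large $q$, it follows that with probability at least $1/3$ the data lie in $\mathcal D(R,r)$, all ideal answers are admissible, and the error is at least $(x_k-x_{k+1})/3$. Fix a realization of $Q,g_l,h_l$ for which this holds with probability at least $1/3$ over the seed. The adversary returns the ideal answer when it is admissible, and the exact average otherwise. Lemma 3.3 completes the proof of (b).

The last assertion of the theorem follows from (4). ∎

### 3.6 Proof of Theorem 3.2

The maps $T_w$ commute with congruences, so for the local statements we may assume $\hat X=I$.

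(a) Translate $v$ so that $v(-R)=-v(R)$. By (6) and the parallelogram law, $w_*=1+|v|^2$. Since $\psi$ is convex, the maximum of $w_*$ on $[-R,R]$ is $w_*(\pm R)=(\kappa+1)/2$. Lemma 3.6 shows that the errors $\varepsilon_j=d(X_j,\hat X)$ satisfy

$$\varepsilon_{j+1}\le\gamma\varepsilon_j+C\varepsilon_j^2.$$

For small $r_0$ they decay geometrically, and $\prod_j(1+C\varepsilon_j/\gamma)\le2$. This proves the local bound.

For general $r$, put $R'=R+r$ and consider the data $(A_i^t)_i$ for $0\le t\le1$. Their mean is $I$ at $t=0$. By nonexpansiveness, it is $R'$-Lipschitz in $t$ and lies within $2R'$ of each $A_i^t$. Increase $t$ in steps of at most $r_0(2R')/(2R')$, and after each step apply the local iteration for radius $2R'$ a bounded number of times. This reaches the $r_0(R)$-neighborhood of $\hat X$ in a number of passes that depends only on $R$ and $r$. Then switch to $T_{w_*}$. If $k$ is smaller than this number of passes, output $I$.

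The resulting algorithm is basis-free and uses two averages per pass. Its functions are bounded in terms of $R,r$ on the admissible matrices, so they can be rescaled to norm at most $1$ and set to zero elsewhere. After symmetrizing the answers, errors of size $\eta$ change each step by $O(\eta)$. An $\eta$ that is small in terms of $k,R,r$ therefore preserves the bound.

(b) Translate $v$ so that $v(0)=0$. Then $1+|v(s)|^2=s\coth(s/2)-1$. This is at most $\sqrt{1+s^2}$, because for $s>0$,

$$\tanh\frac s2\ge\tanh\frac{\operatorname{arsinh}s}{2}=\frac{s}{1+\sqrt{1+s^2}}.$$

Apply Lemma 3.6 with $\bar w=\sqrt{1+R^2}$ and $\theta\in(\rho,\rho')$. The norm $\sup_{j\ge0}\theta^{-j}\|J^jE\|$ is uniformly equivalent to $\|E\|$, and $J$ contracts it by $\theta$. On a small ball, the nonlinear map therefore contracts it by $\rho'$.

For the two scalars $e^{\pm R}$ we have $J=\rho$, so no smaller factor is possible. ∎

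## 4 Comparison of the rates

By Theorems 3.1 and 3.2(a), the optimal number of passes on $\mathcal D(R,r)$ in either model is

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\qquad(\varepsilon\to0).$$

The coefficient of $\log(1/\varepsilon)$ is asymptotic to $R/2$ for large $R$. The corresponding local coefficient for MM is $1/\log(1/\rho)$.

**Proposition 4.1.** *For all $R>0$ we have $\rho^2\le\gamma<\rho$, and $\log\gamma/\log\rho\to2$ as $R\to\infty$.*

*Proof.* Let $\sigma=\sqrt{1+R^2}$. Since $R<\sinh R\le Re^{R^2/6}$,

$$0<\sigma^2-\kappa^2=1-\frac{R^2}{\sinh^2R}\le\min(1,R^2/3)\le\sigma-1.$$

Thus $\gamma<1-1/\kappa<\rho$. Also $\kappa\ge R\ge\sigma-1$, so $\sigma-\kappa\le(\sigma-1)/(2\sigma-1)$. This says that $\kappa\ge(1+\rho^2)/(1-\rho^2)$, which is equivalent to $\gamma\ge\rho^2$. The limit follows from $1-\gamma\sim2/R$ and $1-\rho\sim1/R$. ∎

Lemma 3.6 also applies to the constant function $w=(\kappa+1)/2$. Its linearization is that of gradient descent with the classical optimal step, which therefore attains every factor above $\gamma$. Both this choice and $w_*$ require a bound on $R$, which MM does not.

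The parameter $b$ shows the role of the dimension for basis-free algorithms:

| $b$ | dimension $p$ | lower bound after $k$ passes |
|---|---|---|
| $1$ | $2k+3$ | $\frac ck\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k$ |
| $2$ | at most $2^{k+3}$ | $c\gamma^{3k}/k$ |
| $k+1$ | at most $4(k+1)^{k+1}$ | $c\gamma^{k+2}/k$ |

The number $n$ of matrices is also very large. The results do not exclude acceleration for fixed $p$. For the linearized problem, Chebyshev iteration reduces the operator-norm error by a factor $2\sqrt p\,\lambda_1^k$, so exponential dimension is necessary there for any slower rate.

## 5 Conclusion

We have determined the best dimension-free linear rate for the Karcher mean in Thompson's metric, over basis-free and over finite-precision averaging algorithms. An iteration of Zhang's form attains it. In these models, no choice of surrogate, line search or momentum can improve the dimension-free local exponent of MM by more than a factor of two. The optimal number of passes for a prescribed dimension, or for a fixed small number of matrices, is not determined here.
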